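# A Short Proof of Asymptotic Normality in High-Dimensional Granger Causal Inference, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of Granger causality among many time series need an estimator with a known limiting law. The main theorem of Chaudhry, Xu & Gu (2017) asserts that the de-biased Lasso Granger estimator has a standard normal limit. We make two contributions. First, we show that this theorem is false as stated, and remains false when the response has a single non-zero coefficient. Second, we give an elementary proof of its conclusion, for the same estimator and the same sparsity level, under an added approximate sparsity condition on one column of the precision matrix. At that sparsity level, the order of the added condition is sharp. The proof compares two penalized quadratic problems with their population versions. It needs no chaining, covering argument or martingale theory.

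## 1 Introduction

One time series is a Granger cause of another if its past helps to predict the other (Granger, 1969). In a vector autoregression, this is a statement about regression coefficients. When the number $N$ of lagged predictors exceeds the sample size $n$, these coefficients can be estimated by the Lasso (Arnold et al., 2007), but shrinkage invalidates the usual tests.

Chaudhry, Xu & Gu (2017), henceforth CXG, apply the bias correction of Javanmard & Montanari (2014) to this problem. Their Theorem 5.5 claims that each standardized coordinate of the corrected estimator tends to $N(0,1)$. Its hypotheses are a well-conditioned covariance matrix, sub-Gaussian rows, and $s_0\asymp\sqrt n/\log N$ non-zero coefficients. Their argument relies on generic chaining, a restricted eigenvalue condition for martingale differences, and martingale theory.

**That statement cannot be proved at its printed strength, because it is false.** Our first contribution is a pair of counterexamples. In one, shrinkage bias survives at the stated sparsity. In the other $s_0=1$, and the bias arises because the correction depends on the noise. Replacing $\asymp$ by $o(\cdot)$ therefore does not repair the theorem.

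Our second contribution is a short proof of a corrected theorem. We keep $s_0\asymp\sqrt n/\log N$ and require the relevant column of the precision matrix to have effective sparsity $o(\sqrt n/\log N)$. We also make explicit three points that the original statement leaves open: the lag order is fixed, the innovations are non-degenerate, and the tuning constants are large enough. Both counterexamples respect these conventions.

The estimator is a bi-affine function of two random vectors, each of which minimizes an $\ell_1$-penalized quadratic. One lemma, used twice, replaces both vectors by deterministic ones. What remains is a weighted sum of independent $\chi^2$ variables, to which Lyapunov's central limit theorem applies.

Section 2 reviews earlier work. Sections 3 and 4 define the model and the estimator. Section 5 states the corrected theorem, Section 6 gives the counterexamples, and Section 7 concludes. Appendices A and B contain the whole proof of the theorem, and Appendix C verifies the counterexamples.

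## 2 Related Work

De-biasing for independent observations goes back to Zhang & Zhang (2014) and Javanmard & Montanari (2014), among others. There one can condition on the design, which makes the noise term exactly normal. In an autoregression the design contains the past noise, so this step is unavailable.

The closest time series results are those of Deshpande et al. (2020) and Zheng & Raskutti (2018). The former show numerically that ordinary de-biasing can fail. Their Theorem 7.3 recovers normality for sparse precision matrices, and their Lasso analysis builds on the restricted eigenvalue theory of Basu & Michailidis (2015). The latter analyze a score test by a martingale central limit theorem, with both sparsities $o(\sqrt n/\log N)$ and a separate stability assumption. They also allow sub-Gaussian noise, which we do not. Their Remark 3.2 notes the difficulty of dispensing with precision sparsity. Our argument avoids both of these tools, derives stability from the eigenvalue bounds, and covers $s_0\asymp\sqrt n/\log N$.

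Several ingredients are borrowed. Comparing the Lasso with its population version, through the nearly active coordinates of the latter, is an idea of van de Geer (2018). See van de Geer (2017) for a population Lasso in de-biasing. Passing from population to sample curvature by an entrywise bound follows van de Geer & Bühlmann (2009). Our sparsity measure is the capped $\ell_1$ measure used by Zhang & Zhang (2014). Lemmas A.1–A.3 use standard arguments: a Lyapunov equation, weighted $\chi^2$ bounds (Laurent & Massart, 2000; Basu & Michailidis, 2015), and Lasso duality.

The two biases also have precedents. For independent data, the role of the smaller of the two sparsities is known from Javanmard & Montanari (2018) and Bellec & Zhang (2022), and related lower bounds are due to Cai & Guo (2017). Our second counterexample transfers to the de-biased Lasso the feedback bias that Mikusheva & Sølvsten (2024) study for least squares.

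**Notation.** For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. The vectors $e_k$ form the standard basis, and $v_J$ is the restriction of $v$ to $J$. Constants $C$ do not depend on $n$. "With high probability" means with probability tending to one.

## 3 The Granger Model and the Lasso Estimator

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R^d$ satisfying
$$X_t=\sum_{l=1}^pA_lX_{t-l}+\varepsilon_t,$$
where $\varepsilon_t\sim N(0,\Gamma)$ is independent of the past. We observe $X_1,\dots,X_T$ and put
$$n=T-p,\qquad N=pd,\qquad \delta=\sqrt{(\log N)/n}.$$
The model may vary with $n$. Throughout, $N\to\infty$ and $\delta\to0$. Both follow from $s_0\asymp\sqrt n/\log N$.

Let $x_t\in\mathbb R^N$ stack $X_{t-1},\dots,X_{t-p}$, and let $\mathbf X$ have rows $x_{p+1}^\top,\dots,x_T^\top$. The equation for a chosen response series $j$ is
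$$Y=\mathbf X\theta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \sigma^2=\Gamma_{jj}.$$
Write $s_0=\|\theta^*\|_0$, $\Sigma_n=\mathbf X^\top\mathbf X/n$, $\Sigma=\mathbb E\Sigma_n$ and $\Omega=\Sigma^{-1}$. The Lasso Granger estimator is any
$$\hat\theta\in\arg\min_\theta\ \frac1{2n}\|Y-\mathbf X\theta\|_2^2+\lambda\|\theta\|_1.$$

## 4 Asymptotic Inference for the De-biased Estimator

### 4.1 The Standardized Estimator

Fix a coordinate $i$, which may depend on $n$, and put $\omega=\Omega e_i$. The $i$-th row of the correction matrix $\mathbf M$ of CXG is any solution $m$ of
$$\text{minimize } m^\top\Sigma_nm\quad\text{subject to}\quad\|\Sigma_nm-e_i\|_\infty\le\mu.\tag{4.1}$$
Define
$$\hat\theta^u_i=\hat\theta_i+\frac1nm^\top\mathbf X^\top(Y-\mathbf X\hat\theta),\qquad \hat v^2=m^\top\Sigma_nm,\qquad Z_n=\frac{\sqrt n(\hat\theta_i^u-\theta_i^*)}{\sigma\hat v}.$$
These quantities may be assigned arbitrarily when they are undefined, an event whose probability will tend to zero. The conclusion of CXG's Theorem 5.5 is $Z_n\xrightarrow{D}N(0,1)$.

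### 4.2 Population Counterparts

Both $\hat\theta$ and, by duality, $m$ come from a problem of the form
$$\min_v\ \tfrac12v^\top\Sigma_nv-c^\top v+\tau\|v\|_1,\qquad \mathbb Ec=\Sigma\beta.\tag{4.2}$$
The two instances are
$$(\beta,c,\tau)=(\theta^*,\mathbf X^\top Y/n,\lambda)\qquad\text{and}\qquad(\beta,c,\tau)=(\omega,e_i,\mu).\tag{4.3}$$
The expectation of the objective has a unique minimizer $\bar\beta$, characterized by
$$\Sigma(\beta-\bar\beta)=\tau\zeta,\qquad\zeta\in\partial\|\bar\beta\|_1.\tag{4.4}$$
We call this deterministic vector $\bar\theta$ in the first instance and $\bar m$ in the second, and we set
$$B_n=-\sqrt n\,(\omega-\bar m)^\top\Sigma(\theta^*-\bar\theta).\tag{4.5}$$

## 5 Main Theory

We need one definition and two assumptions.

**Definition 5.1.** The *effective sparsity* of $\beta\in\mathbb R^N$ is
$$s(\beta)=\sum_k\min(1,|\beta_k|/\delta)\le\|\beta\|_0.$$
We write $s_\theta=s(\theta^*)$ and $s_\omega=s(\omega)$.

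**Assumption 5.2.** There are positive constants with $C_{\min}I\preceq\Sigma\preceq C_{\max}I$.

**Assumption 5.3.** The lag order $p$ is fixed, and $\Gamma\succeq\gamma I$ for a constant $\gamma>0$.

The first is CXG's eigenvalue assumption, and the second records our reading of their model. Their sub-Gaussian assumption then holds automatically, since Lemma A.1 shows that the rows are Gaussian.

**Theorem 5.4.** Under Assumptions 5.2 and 5.3, there is a constant $C_0=C_0(p,\gamma,C_{\min},C_{\max})$ with the following property. Let $\lambda,\mu\asymp\delta$ with $\lambda,\mu\ge C_0\delta$, and suppose that $s_\theta+s_\omega=o(\sqrt{n/\log N})$. Then $\hat v^2-\Omega_{ii}\xrightarrow{P}0$, and
$$\frac{\sqrt n(\hat\theta^u_i-\theta_i^*)-B_n}{\sigma\hat v}\xrightarrow{D}N(0,1),\qquad |B_n|\le C\min(s_\theta,s_\omega)\frac{\log N}{\sqrt n}.$$

**Remark 5.5.** Assumption 5.3 is used only to obtain joint Gaussianity, a lower bound on $\sigma$, and (A.1) below. The proof therefore also covers growing $p$ for a stable Gaussian autoregression, provided that $\sigma$ is bounded below and that the individual series and $\omega^\top x_t$ have uniformly bounded spectral densities. The constants then depend on these bounds.

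The corrected form of CXG's theorem is case (a) of the next result.

**Corollary 5.6.** Under the hypotheses of Theorem 5.4, $Z_n\xrightarrow{D}N(0,1)$ if and only if $B_n\to0$. Each of the following implies both the sparsity hypothesis of that theorem and $B_n\to0$:

- (a) $s_0=O(\sqrt n/\log N)$ and $s_\omega=o(\sqrt n/\log N)$;
- (b) $s_0=o(\sqrt n/\log N)$ and $s_\omega=o(\sqrt{n/\log N})$.

Confidence intervals and tests follow, even when $\sigma$ is unknown.

**Corollary 5.7.** In either case of Corollary 5.6, let $\hat\sigma^2=\|Y-\mathbf X\hat\theta\|_2^2/n$, and let $\Phi$ be the standard normal distribution function. The interval $\hat\theta_i^u\pm\Phi^{-1}(1-\alpha/2)\hat\sigma\hat v/\sqrt n$ has limiting coverage $1-\alpha$. If $\theta_i^*=0$, the associated two-sided p-value is asymptotically uniform.

## 6 Counterexamples

Both examples consist of one hub series, $K$ series that it drives, and independent white noise. Take $p=1$, $d=N=n^2$, $\Gamma=I$ and $i=j=1$. Let $P$ project onto the first $K+1$ coordinates, and put
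$$q=\frac{e_2+\dots+e_{K+1}}{\sqrt K},\qquad A_1=A=\tfrac12P+\tfrac14qe_1^\top+b\,e_1q^\top,\qquad b\in\{0,\tfrac14\}.$$
Then $\theta^*=\frac12e_1+bq$. Since $\|A\|\le3/4$, the stationary solution is Gaussian, and $\Sigma=\sum_{l\ge0}A^l(A^l)^\top$ satisfies $I\preceq\Sigma\preceq\frac{16}7I$. Thus CXG's eigenvalue and sub-Gaussian assumptions hold, as do our Assumptions 5.2 and 5.3. Let $\lambda=c_1\delta$ and $\mu=c_2\delta$ for any fixed $c_1,c_2\ge C_0$.

### 6.1 Shrinkage Bias

**Proposition 6.1.** If $b=1/4$ and $K=\lfloor\sqrt n/\log N\rfloor$, then $s_0\asymp s_\omega\asymp\sqrt n/\log N$ and
$$Z_n\xrightarrow{D}N\big(\tfrac{\sqrt{11}}4c_1c_2,\ 1\big).$$

This contradicts CXG's Theorem 5.5. It also shows that $o(\cdot)$ cannot be weakened to $O(\cdot)$ in Corollary 5.6(a).

### 6.2 Feedback Bias

**Proposition 6.2.** If $b=0$ and $K=\lfloor\sqrt n\rfloor$, then $s_0=1$, every row of $A$ has at most two non-zero entries, $s_\omega\asymp\sqrt n$, and
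$$Z_n\xrightarrow{D}N\big(-\sqrt{40/123},\ 1\big).$$

Thus even bounded sparsity of every equation is insufficient. The condition on $s_\omega$ in Corollary 5.6(b) is sharp up to a factor $\sqrt{\log N}$.

## 7 Conclusion

The de-biased Lasso Granger estimator need not have a standard normal limit under CXG's hypotheses. With an approximately sparse column of the precision matrix it does, and the proof needs only optimality conditions and Gaussian quadratic forms. We have not addressed CXG's separate theorem on false discovery rates. Since that theorem draws on coordinatewise normality, its hypotheses merit re-examination.

## A Proof of the Main Theory

For centered, jointly Gaussian vectors $a,b\in\mathbb R^n$, write
$$[a]=\|\operatorname{Cov}(a)\|^{1/2},\qquad Q(a,b)=\frac{a^\top b-\mathbb E\,a^\top b}{n}.$$
The form $Q$ is bilinear. Since $[a]=\sup_{\|v\|_2=1}\|v^\top a\|_{L^2}$, the quantity $[\cdot]$ obeys the triangle inequality. The following four lemmas are proved in Appendix B.

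**Lemma A.1.** Under Assumptions 5.2 and 5.3, $(\mathbf X,\epsilon)$ is centered Gaussian and $[\mathbf Xu]\le C\|u\|_2$ for every deterministic $u$. In particular, for a constant $L=L(p,\gamma,C_{\min},C_{\max})$,
$$[\mathbf Xu]\le L\|u\|_1,\qquad[\mathbf X\omega]\le L,\qquad[\epsilon]\le L.\tag{A.1}$$

**Lemma A.2.** Let $a,b\in\mathbb R^n$ be centered and jointly Gaussian.

1. $\mathbb E\,Q(a,b)^2\le4[a]^2[b]^2/n$.
2. $\mathbb P(|Q(a,b)|>y[a][b])\le2e^{-ny^2/16}$ for $0<y\le2$.
3. If $[a][b]=O(1)$ and $\operatorname{Var}(a^\top b)\to\infty$, then $nQ(a,b)/\sqrt{\operatorname{Var}(a^\top b)}\xrightarrow{D}N(0,1)$.

We take $C_0=48L^2$. At $y=6\delta$, the bound in part 2 equals $2N^{-9/4}$. A union bound therefore gives, with high probability,
$$\|\Sigma_n-\Sigma\|_\infty\le6L^2\delta,\qquad\|\Sigma_n\omega-e_i\|_\infty\le6L^2\delta<\mu.\tag{A.2}$$

**Lemma A.3.** If $\|\Sigma_n\omega-e_i\|_\infty<\mu$, the second instance of (4.2) has a minimizer. Whenever $\hat m$ is a minimizer, the solutions of (4.1) are exactly the vectors $m$ with $\mathbf Xm=\mathbf X\hat m$.

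**Lemma A.4.** In either instance of (4.3), let $s=s(\beta)$, and suppose that $s\delta\to0$ and $C_0\delta\le\tau=O(\delta)$. Then $\|c-\Sigma_n\bar\beta\|_\infty\le5\tau/4$ with high probability. Moreover, uniformly over minimizers $\hat\beta$ of (4.2),
$$\|\bar\beta-\beta\|_1\le Cs\delta,\qquad\|\hat\beta-\bar\beta\|_1=O_P(s/\sqrt n).$$

The last bound has no logarithmic factor. This is what allows $s_0\asymp\sqrt n/\log N$.

**Proof of Theorem 5.4.** Both $\hat\theta_i^u$ and $\hat v$ depend on $m$ only through $\mathbf Xm$. By (A.2) and Lemma A.3, we may take $m=\hat m$. Put
$$\psi(\theta,m)=\theta_i+m^\top\mathbf X^\top(Y-\mathbf X\theta)/n,$$
so that $\hat\theta_i^u=\psi(\hat\theta,\hat m)$.

*Passing to the population vectors.* We have the identity
$$\psi(\hat\theta,\hat m)-\psi(\bar\theta,\bar m)=(e_i-\Sigma_n\hat m)^\top(\hat\theta-\bar\theta)+(\hat m-\bar m)^\top(\mathbf X^\top Y/n-\Sigma_n\bar\theta).$$
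By feasibility of $\hat m$ and Lemma A.4, its absolute value is, with high probability, at most
$$\mu\|\hat\theta-\bar\theta\|_1+\tfrac54\lambda\|\hat m-\bar m\|_1=O_P\big((s_\theta+s_\omega)\delta/\sqrt n\big)=o_P(n^{-1/2}).$$

*The limit law.* Since $\mathbb E\,\mathbf X^\top\epsilon=0$ and $\Sigma\omega=e_i$, separating $\psi(\bar\theta,\bar m)$ into its mean and fluctuation gives
$$\sqrt n\big(\psi(\bar\theta,\bar m)-\theta_i^*\big)=B_n+\sqrt n\,Q\big(\mathbf X\bar m,\ \epsilon+\mathbf X(\theta^*-\bar\theta)\big).$$
Both $\|\bar m-\omega\|_1$ and $\|\theta^*-\bar\theta\|_1$ tend to zero. By bilinearity, (A.1) and Lemma A.2(1), the last term equals $\sqrt n\,Q(\mathbf X\omega,\epsilon)+o_P(1)$.

Each $\epsilon_t$ is centered and independent of the past, so the terms of $\sum_t(\omega^\top x_t)\epsilon_t$ are uncorrelated. This sum has variance $n\sigma^2\Omega_{ii}\asymp n$. Lemma A.2(3) now gives
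$$\frac{\sqrt n(\hat\theta_i^u-\theta_i^*)-B_n}{\sigma\sqrt{\Omega_{ii}}}\xrightarrow{D}N(0,1).$$

*The variance and the bias.* By (A.2) and Lemma A.4,
$$\big|\hat v-(\omega^\top\Sigma_n\omega)^{1/2}\big|\le\|\Sigma_n\|_\infty^{1/2}\|\hat m-\omega\|_1=o_P(1).$$
Lemma A.2(1) gives $\omega^\top\Sigma_n\omega=\Omega_{ii}+o_P(1)$, so $\hat v$ may replace $\sqrt{\Omega_{ii}}$. Finally, (4.4), (4.5) and Hölder's inequality give
$$|B_n|\le\sqrt n\min\big(\mu\|\theta^*-\bar\theta\|_1,\ \lambda\|\omega-\bar m\|_1\big)\le C\sqrt n\,\delta^2\min(s_\theta,s_\omega).\qquad\square$$

**Proof of Corollaries 5.6 and 5.7.** The scale $\sigma\sqrt{\Omega_{ii}}$ is bounded above and below, so the equivalence follows from Slutsky's theorem along subsequences. Cases (a) and (b) follow from $s_\theta\le s_0$ and $N\to\infty$. Also,
$$\big|\hat\sigma-\|\epsilon\|_2/\sqrt n\big|\le\|\Sigma_n\|_\infty^{1/2}\|\hat\theta-\theta^*\|_1=o_P(1).$$
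Hence $\hat\sigma/\sigma\xrightarrow{P}1$, which gives Corollary 5.7. $\square$

## B Proofs of the Technical Lemmas

**Proof of Lemma A.1.** Let $F$ be the companion matrix of the autoregression. Then $x_{t+l}=F^lx_t+\eta_l$, where $\eta_l$ is linear in $\varepsilon_t,\dots,\varepsilon_{t+l-1}$. With $H=\Sigma^{-1/2}F\Sigma^{1/2}$, stationarity gives
$$H^l(H^l)^\top=I-\Sigma^{-1/2}\operatorname{Cov}(\eta_l)\Sigma^{-1/2}.$$
Thus $\|H\|\le1$, and $\|A_l\|\le\|F\|\le\kappa:=\sqrt{C_{\max}/C_{\min}}$.

The vector $\eta_p$ lists $p$ steps of the recursion started from zero. The stacked innovations therefore equal $D\eta_p$, where $D$ is block triangular with diagonals $I,-A_1,\dots,-A_{p-1}$. Since $\|D\|\le p\kappa$, we obtain $\operatorname{Cov}(\eta_p)\succeq\gamma(p\kappa)^{-2}I$. Hence
$$\|H^p\|^2\le1-\frac{\gamma}{p^2\kappa^2C_{\max}},\qquad\text{and so}\qquad\sum_{l\ge0}\|H^l\|\le C.$$

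In particular $F^l\to0$, so each $x_t$ is an $L^2$ limit of linear functions of the innovations. This proves joint Gaussianity. The lag-$l$ autocovariance of $u^\top x_t$ is $u^\top\Sigma^{1/2}H^l\Sigma^{1/2}u$. Every absolute row sum of $\operatorname{Cov}(\mathbf Xu)$, and hence its norm, is therefore at most $C\|u\|_2^2$. Finally, $\|\omega\|_2\le1/C_{\min}$ and $\sigma^2\le C_{\max}$ give (A.1). $\square$

**Proof of Lemma A.2.** Write $a=U\xi$ and $b=V\xi$ with $\xi\sim N(0,I_{2n})$, so that $\|U\|=[a]$ and $\|V\|=[b]$. Diagonalizing $(U^\top V+V^\top U)/2$ gives
$$nQ(a,b)\overset{D}{=}\sum_{k=1}^{2n}\ell_k(\xi_k^2-1),\qquad|\ell_k|\le\ell:=[a][b].$$
The variance is $2\sum_k\ell_k^2\le4n\ell^2$, which proves part 1.

For $|x|\le1/4$ we have $\log\mathbb Ee^{x(\xi_1^2-1)}=-x-\frac12\log(1-2x)\le2x^2$. Thus $\mathbb Ee^{\pm tnQ}\le e^{4n\ell^2t^2}$ for $0\le t\ell\le1/4$. Markov's inequality with $t=y/(8\ell)$ proves part 2, the case $\ell=0$ being trivial.

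Part 3 is Lyapunov's theorem, since $\sum|\ell_k|^3/(\sum\ell_k^2)^{3/2}\le\ell/(\sum\ell_k^2)^{1/2}\to0$. $\square$

**Proof of Lemma A.3.** Up to a constant, the objective is
$$\tfrac12(v-\omega)^\top\Sigma_n(v-\omega)+(\Sigma_n\omega-e_i)^\top v+\mu\|v\|_1,$$
which is coercive under the stated condition. Any minimizer satisfies $e_i-\Sigma_n\hat m\in\mu\,\partial\|\hat m\|_1$, so it is feasible for (4.1). For every feasible $m$,
$$\hat m^\top\Sigma_nm\ge\hat m_i-\mu\|\hat m\|_1=\hat m^\top\Sigma_n\hat m.$$
Therefore $\|\mathbf Xm\|_2^2\ge\|\mathbf X\hat m\|_2^2+\|\mathbf X(m-\hat m)\|_2^2$, and the claim follows. $\square$

**Proof of Lemma A.4.** *The population problem.* Put $g=\beta-\bar\beta$, and take $\zeta$ from (4.4). Since $|\zeta_k|\le1$ and $\zeta_k\bar\beta_k=|\bar\beta_k|$,
$$\zeta_kg_k+|g_k|\le2\min(|g_k|,|\beta_k|).$$
Sum over $k$, using $|g_k|$ on the at most $s$ coordinates with $|\beta_k|>\delta$, and $|\beta_k|$ on the others. As $g^\top\Sigma g=\tau\zeta^\top g$, this gives
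$$C_{\min}\|g\|_2^2+\tau\|g\|_1\le2\tau\big(\sqrt s\,\|g\|_2+s\delta\big).$$
Hence $\|g\|_2^2\le Cs\delta^2$ and $\|g\|_1\le Cs\delta$. The deterministic set $J=\{k:|\zeta_k|>1/2\}$ satisfies
$$|J|\le4\|\Sigma g\|_2^2/\tau^2\le Cs.$$

*The noise.* Let $r=c-\Sigma_n\bar\beta-\tau\zeta$. Then $r_k=Q(\mathbf Xe_k,a)$, where $a=\mathbf Xg+\epsilon$ in the first instance and $a=\mathbf Xg-\mathbf X\omega$ in the second. Since $\|g\|_1\to0$, eventually $[a]\le2L$. Lemma A.2 gives $\mathbb E\|r_J\|_2^2\le Cs/n$ and, with high probability,
$$\|r\|_\infty\le12L^2\delta\le\tau/4.$$
This proves the bound on $c-\Sigma_n\bar\beta$. We now work on this event and on (A.2).

*The sample problem.* Put $h=\hat\beta-\bar\beta$. Optimality gives $c-\Sigma_n\hat\beta=\tau\hat\zeta$ with $\hat\zeta\in\partial\|\hat\beta\|_1$, so
$$h^\top\Sigma_nh+\tau\sum_kh_k(\hat\zeta_k-\zeta_k)=r^\top h.$$
Each term of the sum is non-negative, by monotonicity of subgradients. For $k\notin J$ we have $\bar\beta_k=0$, and the term is at least $|h_k|/2$. Consequently,
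$$h^\top\Sigma_nh+\tfrac\tau4\|h_{J^c}\|_1\le r_J^\top h_J.\tag{B.1}$$
The right side is at most $\frac\tau4\|h_J\|_1$, so $\|h\|_1\le2\|h_J\|_1\le2\sqrt{|J|}\,\|h\|_2$. Since $|J|\delta\to0$, (A.2) gives, for large $n$,
$$h^\top\Sigma_nh\ge C_{\min}\|h\|_2^2-6L^2\delta\|h\|_1^2\ge\tfrac12C_{\min}\|h\|_2^2.$$
Now (B.1) and the Cauchy–Schwarz inequality yield $\|h\|_2\le2\|r_J\|_2/C_{\min}$. Therefore
$$\|h\|_1\le4\sqrt{|J|}\,\|r_J\|_2/C_{\min}=O_P(s/\sqrt n).\qquad\square$$

## C Proofs for the Counterexamples

The plane $V=\operatorname{span}(e_1,q)$ is invariant under $A$ and $A^\top$, and hence under $\Sigma$ and $\Omega$. Solving $\Sigma=A\Sigma A^\top+I$ in the basis $(e_1,q)$ gives
$$\Omega|_V=\frac1{16}\begin{pmatrix}11&-4\\-4&11\end{pmatrix}\quad(b=\tfrac14),\qquad\Omega|_V=\frac1{160}\begin{pmatrix}123&-18\\-18&108\end{pmatrix}\quad(b=0).$$
In both cases $\operatorname{sgn}(\omega)=e_1-\sqrt Kq$. Since $\delta\sqrt K\to0$, eventually $s_\omega=K+1$.

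Suppose that $\beta\in V$ has two fixed non-zero coordinates in this basis. The vector $\tau\Omega\operatorname{sgn}(\beta)$ lies in $V$ and has norm $O(\delta\sqrt K)\to0$. For large $n$, subtracting it from $\beta$ changes no signs, so (4.4) gives
$$\bar\beta=\beta-\tau\Omega\operatorname{sgn}(\beta).\tag{C.1}$$

**Proof of Proposition 6.1.** Theorem 5.4 applies because $K\delta\to0$. Formula (C.1) holds for both $\theta^*$ and $\omega$, so
$$B_n=-\sqrt n\,\lambda\mu\,(e_1-\sqrt Kq)^\top\Omega(e_1+\sqrt Kq)=\tfrac{11}{16}(K-1)\sqrt n\,\lambda\mu\to\tfrac{11}{16}c_1c_2.$$
Dividing by $\sigma\sqrt{\Omega_{11}}=\sqrt{11}/4$ gives the result. $\square$

**Proof of Proposition 6.2.** *Step 1: solving (4.1).* Put $E=P(\Sigma_n-\Sigma)P$. The unit sphere of $\mathbb R^{K+1}$ has a $1/4$-net with at most $9^{K+1}$ points, and $\|E\|$ is at most twice the maximum of $|u^\top Eu|$ over this net (Vershynin, 2012, Lemmas 5.2 and 5.4). Lemma A.1 and Lemma A.2(2), with $y=7\sqrt{(K+1)/n}$, give $\|E\|=O_P(n^{-1/4})$. With high probability we may therefore define
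$$\tilde m=(I+\Omega E)^{-1}\bar m=\bar m-\Omega E\bar m+\rho,\qquad\|\rho\|_2=O_P(n^{-1/2}).\tag{C.2}$$
Since $\Omega$ commutes with $P$, this vector is supported on the first $K+1$ coordinates. By (C.1), $\|\bar m-\omega\|_2\to0$ and
$$P\Sigma_n\tilde m=\Sigma\bar m=e_1-\mu\operatorname{sgn}(\omega),\qquad\tilde m^\top\Sigma_n\tilde m=\tilde m^\top\Sigma\bar m\xrightarrow{P}\tfrac{123}{160}.$$

For $k\le K+1$ we have $(\Omega E\bar m)_k=Q(\mathbf X\Omega e_k,\mathbf X\bar m)$. Lemma A.2(2) thus gives $\|\tilde m-\bar m\|_\infty=O_P(\delta)$. The non-zero entries of $\bar m$ have magnitude at least a constant times $n^{-1/4}\gg\delta$, so $\operatorname{sgn}(\tilde m)=\operatorname{sgn}(\omega)$ with high probability.

The columns of $\mathbf X$ with $k>K+1$ are standard normal vectors independent of $\mathbf X\tilde m$. Conditioning on $\mathbf X\tilde m$ and taking a union bound gives $\max_{k>K+1}|(\Sigma_n\tilde m)_k|\le2\delta\le\mu$ with high probability. Hence $e_1-\Sigma_n\tilde m\in\mu\,\partial\|\tilde m\|_1$, and by Lemma A.3 we may take $m=\tilde m$.

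*Step 2: expanding the estimator.* Put $G=P\mathbf X^\top\epsilon/\sqrt n$. Then
$$\sqrt n(\hat\theta_1^u-\theta_1^*)=\tilde m^\top G+\sqrt n(e_1-\Sigma_n\tilde m)^\top(\hat\theta-\theta^*).$$
The last term is $O_P(\sqrt n\,\delta^2)=o_P(1)$, by Lemma A.4 with $s_\theta\le1$. Since $\mathbb E\,GG^\top=P\Sigma P$, we have $\|G\|_2=O_P(n^{1/4})$ and $(\bar m-\omega)^\top G=o_P(1)$. Thus (C.2) gives
$$\sqrt n(\hat\theta_1^u-\theta_1^*)=\omega^\top G-G^\top\Omega E\bar m+o_P(1).$$
Lemma A.2(3) gives $\omega^\top G\xrightarrow{D}N(0,123/160)$. It remains to show that $G^\top\Omega E\bar m\xrightarrow{P}1/2$.

*Step 3: the feedback term.* Split the range of $P$ orthogonally as $V\oplus W$. The contribution of $V$ is
$$\sum_{u,v\in\{e_1,q\}}(u^\top G)(u^\top\Omega v)(v^\top E\bar m)=O_P(n^{-1/2}),$$
by Lemma A.2(1).

On $W$ we have $A=A^\top=\frac12I$ and $\Omega=\frac34I$. Let $f_1,\dots,f_{K-1}$ be an orthonormal basis of $W$, and put $z_k=\mathbf Xf_k$ and $a=\mathbf X\bar m$. The $z_k$ are independent $N(0,\frac43R)$ vectors, where $R_{tt'}=2^{-|t-t'|}$ and $\|R\|\le3$. They are independent of $(a,\epsilon)$, which depends only on the innovations in $V$. The contribution of $W$ is
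$$\tfrac34n^{-3/2}\sum_{k=1}^{K-1}(z_k^\top\epsilon)(z_k^\top a).$$
Given $(a,\epsilon)$, its variance is at most $CKn^{-3}\|a\|_2^2\|\epsilon\|_2^2=o_P(1)$, and its mean is
$$\frac{K-1}{\sqrt n}\cdot\frac{a^\top R\epsilon}{n}.$$
The first factor tends to one. By Lemma A.2(1), the second differs from its expectation by $o_P(1)$.

Finally, $\mathbb E[x_{t+l}\epsilon_t]$ equals $A^{l-1}e_1$ for $l\ge1$ and vanishes otherwise. Using $A^\top e_1=e_1/2$, we obtain
$$\frac{\mathbb E\,a^\top R\epsilon}{n}=\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)2^{-l}\,\bar m^\top A^{l-1}e_1\to\frac12\,\omega^\top\sum_{l\ge0}A^l(A^l)^\top e_1=\frac12\,\omega^\top\Sigma e_1=\frac12.$$
Therefore $\sqrt n(\hat\theta_1^u-\theta_1^*)\xrightarrow{D}N(-1/2,\,123/160)$. Dividing by $\hat v\xrightarrow{P}\sqrt{123/160}$ completes the proof. $\square$
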